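# A Prefix Is an Update on the Identity: A Short Proof of the LoRA–Prefix Expressivity Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a learned prefix add value directions to an attention layer that a low-rank weight update cannot? Gupta et al. (2026) answer this exactly at a fixed context. Their proof treats the two methods separately and builds the low-rank update from a singular value decomposition of the context. We prove the full theorem with one argument for both methods. A prefix of length $m$ adds the same directions as a weight update acting on the identity matrix $I_m$. A target subspace is then reached by any linear map into that subspace that sends independent input rows to a basis of it. The proof needs no matrix decomposition or orthonormal basis, and it works over any field.

## 1 Introduction

Prefix tuning (PT) (Li and Liang, 2021) and low-rank adaptation (LoRA) (Hu et al., 2022) both change the value vectors available to an attention layer. PT supplies $m$ extra vectors, while LoRA perturbs the value projection by a matrix of rank at most $r$. In their paper on ReasonCache, Gupta et al. (2026) compare the subspaces of new directions that the two methods can produce. Their main theorem says that one integer per method decides the comparison.

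Their proof has three parts: a characterization for LoRA, a characterization for PT, and a comparison of the two. Most of the work is in the first. There the update is assembled from singular vectors of the context and an orthonormal basis of the target, and it is verified by tracking the ranks of three matrix products. This raises the following question.

> *Can one argument cover both methods without computing the update?*

It can, if the update is chosen as a linear map **into the target subspace**. Such a map automatically meets the rank budget and adds no unwanted direction. It only remains to hit a basis of the target, which is possible because a linear map can be prescribed freely on independent vectors.

This note makes two contributions.

- It proves the theorem of Gupta et al. at full strength from one proposition with a proof of a few lines. Both of their characterizations are special cases.
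- It shows that the inner product plays no role, so the result holds over any field and for any complement of the base value space.

## 2 Prefix Tuning and LoRA

Vectors are rows, and a matrix $M$ is identified with the map $x\mapsto xM$. We write $\operatorname{row}(M)$ for the span of its rows. The empty list spans $\{0\}$.

Fix a context $X\in\mathbb R^{n\times d}$ and a value projection $W_V\in\mathbb R^{d\times d}$. The base values are the rows of $XW_V$. Let $r,m\ge 0$ be integers.

- **LoRA** replaces the base values by the rows of $X(W_V+\Delta_V)$, where $\Delta_V\in\mathbb R^{d\times d}$ has rank at most $r$.
- **PT** keeps the base values and adds the rows of an arbitrary matrix $P_V\in\mathbb R^{m\times d}$.

## 3 Theoretical Results

This section states the common proposition and then the comparison theorem. Appendix A proves both.

### 3.1 Setting and Notation

We use the definitions of Gupta et al. Let $S_X:=\operatorname{row}(XW_V)$, let $\Pi_X$ be the orthogonal projector onto $S_X^\perp$, and put

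$$
t_X:=\operatorname{rank}X,\qquad \nu_X:=\dim S_X^\perp=\operatorname{rank}\Pi_X .
$$

The *novelty subspace* of a list of values is the projection of its span onto $S_X^\perp$. If the values are the rows of $V$, this is $\operatorname{row}(V\Pi_X)$. The two methods therefore reach the families

$$
\begin{aligned}
\mathcal L(r)&:=\{\operatorname{row}(X(W_V+\Delta_V)\Pi_X):\operatorname{rank}\Delta_V\le r\},\\
\mathcal P(m)&:=\{\operatorname{row}(P_V\Pi_X):P_V\in\mathbb R^{m\times d}\}.
\end{aligned}
$$

Let $\mathcal G(D)$ denote the family of all subspaces of $S_X^\perp$ of dimension at most $D$.

### 3.2 Characterizing Novelty Subspaces for an Arbitrary Input

**Proposition 1 (Reachable Subspaces).** *For every matrix $A\in\mathbb R^{k\times p}$ and integer $\rho\ge0$,*

$$
\{\operatorname{row}(AM\Pi_X):M\in\mathbb R^{p\times d},\ \operatorname{rank}M\le\rho\}
=\mathcal G\big(\min\{\operatorname{rank}A,\ \rho,\ \nu_X\}\big).
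$$

The three terms of the minimum correspond to the three factors of $AM\Pi_X$. LoRA is the case $(A,\rho)=(X,r)$, and PT is the case $(A,\rho)=(I_m,m)$.

*Remark 1.* These two cases give Propositions 1 and 2 of Gupta et al. The printed statement of their Proposition 2 repeats that of their Proposition 1. We mean the statement established in their appendix, whose bound is $\dim U\le m$.

### 3.3 Comparing the Expressivity of the Two Methods

**Theorem 1 (Expressivity Comparison; Gupta et al., 2026, Theorem 1).** *Put $D_{\mathrm{LoRA}}:=\min\{t_X,r,\nu_X\}$ and $D_{\mathrm{PT}}:=\min\{m,\nu_X\}$. Then*

$$
\begin{aligned}
\text{(i)}\quad&\mathcal L(r)\subseteq\mathcal P(m)\iff D_{\mathrm{LoRA}}\le D_{\mathrm{PT}},\\
\text{(ii)}\quad&\mathcal P(m)\subseteq\mathcal L(r)\iff D_{\mathrm{PT}}\le D_{\mathrm{LoRA}}.
\end{aligned}
$$

*The families are equal exactly when the two integers are equal. Each inclusion is strict exactly when the corresponding inequality is strict.*

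**Interpretation.** The methods differ in the input on which their parameters act. The input $I_m$ of a prefix has as many independent rows as its budget allows. The input $X$ of LoRA may have fewer than $r$, which Gupta et al. call the *carrier bottleneck*. Taking $m=\min\{t_X,r\}$ in the theorem gives

$$
\mathcal L(r)=\mathcal P(\min\{t_X,r\}).
$$

### 3.4 A Worked Example

Let $d=4$ and $W_V=I_4$, and let $X$ have rows $x_1=e_1$, $x_2=e_1+e_2$ and $x_3=e_2$. Take the target $U=S_X^\perp=\operatorname{span}\{e_3,e_4\}$.

For LoRA, let $\Delta_V:\mathbb R^4\to U$ be any linear map with $x_1\mapsto e_3$ and $x_2\mapsto e_4$. It has rank $2$, and the first two tokens already produce all of $U$. There is no need to compute the image of $x_3$, since it lies in $U$.

For PT, apply the same rule to the two rows of $I_2$. The result is the prefix with values $e_3$ and $e_4$.

## 4 Related Work

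The closest work is Gupta et al. (2026), to whom the theorem, the notion of a novelty subspace and the two characterizations are due. We know of no earlier proof other than theirs. We keep their use of the rank inequality for the upper bound and their final comparison of nested families. The remaining steps change as follows.

| Step | Gupta et al., Appendices A.1–A.3 | This note |
|---|---|---|
| Choosing the update for a target $U$ | $CB^\top$, with $C$ from the SVD of $X$ and $B$ an orthonormal basis of $U$ | Any linear map into $U$ sending independent rows to a basis |
| Verifying it | Ranks of $XC$, $CB^\top$ and $(XC)B^\top$ | The images lie in $U$ and include a basis |
| Prefix tuning | A second proposition, with its own bound and construction | The case $A=I_m$ |
| The cap $\nu_X$ | A further step in the proof of the theorem | Part of the single rank bound |

The idea of treating the methods together goes back at least to He et al. (2022). They rewrite PT as a gated adapter and observe that prefix length, like adapter width, limits a rank. Reading a table of free vectors as a linear map on one-hot inputs is the usual view of an embedding layer. Prescribing a linear map on a basis is textbook material (Axler, 2024).

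Other work concerns different notions of expressivity. Zeng and Lee (2024) study which models LoRA can represent, and Petrov et al. (2024) study limits on how prefixes can change attention. Nguyen-Chi et al. (2026) use the fact that an update is seen only through frozen activations to bound the ranks of regularized minimizers. Li et al. (2026) compare fine-tuning methods as maps into weight space. Our proof uses none of these results.

## 5 Discussion

The original proof is already elementary. The simplification consists in removing its longest step, the construction and verification of a factored update, together with its separate treatment of prefixes.

The new proof uses only that $\Pi_X$ vanishes on $S_X$ and is a projection onto $S_X^\perp$. It therefore applies over any field, with any complement of $S_X$ in place of $S_X^\perp$ and with $\Pi_X$ the projection onto that complement along $S_X$.

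**Limitations and future work.** As in the original, the statement concerns spans of values in one layer at one context. It does not compare attention outputs or training behavior. Our construction also gives no bound on the norm of the update. A version with a norm budget would have to take the singular values of $X$ into account.

## Appendix A: Proofs

We use two standard facts.

1. The rank of a product of matrices is at most the rank of each factor.
2. Given independent vectors $a_1,\dots,a_s\in\mathbb R^p$ and vectors $u_1,\dots,u_s$ in a vector space $U$, some linear map $\mathbb R^p\to U$ sends each $a_i$ to $u_i$. To obtain one, extend the $a_i$ to a basis and send the added vectors to $0$.

### A.1 Proof of Proposition 1 (Reachable Subspaces)

**Proposition 1 (restated).** *The subspaces $\operatorname{row}(AM\Pi_X)$ with $\operatorname{rank}M\le\rho$ are exactly the members of $\mathcal G(D)$, where $D=\min\{\operatorname{rank}A,\rho,\nu_X\}$.*

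*Proof.* ($\subseteq$) The rows of $AM\Pi_X$ lie in $S_X^\perp$, and its rank is at most $D$ by Fact 1.

($\supseteq$) Let $U\in\mathcal G(D)$ have dimension $s$. Since $s\le\operatorname{rank}A$, the matrix $A$ has $s$ independent rows. By Fact 2, some linear map $M:\mathbb R^p\to U$ sends them to a basis of $U$. Because $M$ maps into $U\subseteq S_X^\perp$, we have $\operatorname{rank}M\le s\le\rho$ and $M\Pi_X=M$. The rows of $AM\Pi_X=AM$ lie in $U$ and include a basis of $U$, so they span $U$. $\square$

### A.2 Proof of Theorem 1 (Expressivity Comparison)

**Theorem 1 (restated).** *Inclusion, strict inclusion and equality between $\mathcal L(r)$ and $\mathcal P(m)$ correspond, in either order, to $\le$, $<$ and $=$ between $D_{\mathrm{LoRA}}$ and $D_{\mathrm{PT}}$.*

*Proof.* Since $XW_V\Pi_X=0$, we have $X(W_V+\Delta_V)\Pi_X=X\Delta_V\Pi_X$. Also $P_V\Pi_X=I_mP_V\Pi_X$, and every $P_V\in\mathbb R^{m\times d}$ has rank at most $m$. Proposition 1 with $(A,\rho)=(X,r)$ and $(A,\rho)=(I_m,m)$ therefore gives

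$$
\mathcal L(r)=\mathcal G(D_{\mathrm{LoRA}}),\qquad \mathcal P(m)=\mathcal G(D_{\mathrm{PT}}).
$$

The space $S_X^\perp$ has subspaces of every dimension from $0$ to $\nu_X$, so

$$
\mathcal G(0)\subsetneq\mathcal G(1)\subsetneq\dots\subsetneq\mathcal G(\nu_X).
$$

Both $D_{\mathrm{LoRA}}$ and $D_{\mathrm{PT}}$ lie in $\{0,\dots,\nu_X\}$. The two families are thus members of this chain, and they compare exactly as their indices do. $\square$
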